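# On Exact Learning of Forests with Mixed Matching Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The children of a node in a tree pattern can be matched to those of an instance in eight ways: ordered or unordered, one-to-one or many-to-one, onto or into. We let each label have its own semantics. For each of the 255 nonempty sets of semantics, we determine whether finite unions of patterns (forests) are exactly learnable from equivalence and membership queries. Nine classes are learnable in polynomial time. The other 246 require queries of total size $2^{n^{\Omega(1)}}$, even with subset queries and unlimited computation. Two semantics that are learnable separately can be unlearnable together. The hard classes include unordered forests under the one-to-one into mapping, which were reported to be learnable by Amoth, Cull, and Tadepalli (2001). For the five semantics discussed by those authors, the same division holds in the PAC model with membership queries, unless NP = RP. Finally, one commutative or associative operator suffices to make forests of terms unlearnable.

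**Keywords:** tree patterns, exact learning, learning from queries, dichotomy, PAC learning

## 1. Introduction

Rules for algebraic expressions, parse trees and structured documents are often written as trees with variables. The nodes of a rule seldom all behave alike. The arguments of a function have fixed positions, the terms of a sum may be permuted, and a record may have fields that the rule ignores. A pattern language therefore has to say, node by node, how children are matched. This paper determines which choices allow sets of rules to be learned efficiently.

We work in the exact learning model of Angluin (1988). The target is a finite union of patterns, called a forest. A membership query (MQ) asks whether an instance belongs to the target. A subset query (SQ) asks whether a forest is contained in the target. An equivalence query (EQ) proposes a forest and receives a counterexample if the proposal is wrong.

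The map from the children of a pattern node to the children of an instance node may be required to preserve order, to be one-to-one, or to be onto. This gives eight semantics.

| | one-to-one onto | one-to-one into | many-to-one onto | many-to-one into |
|---|---|---|---|---|
| ordered | Id (identity) | Sub (subsequence) | Stut (stuttering) | Mon (monotone) |
| unordered | Bij (bijection) | Inj (injection) | Sur (surjection) | Any (any map) |

Forests are known to be learnable from EQ and MQ under Id (Arimura, Ishizaka, & Shinohara, 1995), and with Any at the root and Id below it (Reddy & Tadepalli, 1999). Unions of conjunctive queries are learnable by a related method (ten Cate, Dalmau, & Kolaitis, 2013). Amoth, Cull, and Tadepalli (2001), hereafter ACT, proved that forests are not learnable under Bij and gave an algorithm for Inj. They left open the many-to-one semantics at all levels, mixtures of semantics, and PAC learning under Bij. Later work on tree patterns has studied learning from given examples (Staworko & Wieczorek, 2012; Neider et al., 2024). We know of no earlier classification of the mixtures.

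Our main result is the following. *Forests over a set $\mathcal S$ of semantics are learnable from EQ and MQ if and only if*
$$\mathcal S\subseteq\{\mathrm{Id},\mathrm{Any}\}\qquad\text{or}\qquad \mathcal S\subseteq\{\mathrm{Id},\mathrm{Sub},\mathrm{Stut}\}.$$
In particular, Corollaries 20 and 21 of ACT, which state that Inj forests are learnable, are false. Our argument does not concern their theorem on single Inj trees.

Section 2 gives the definitions. Section 3 proves the lower bounds, and Section 4 gives the learning algorithm. Section 5 treats the PAC model, and Section 6 treats commutative and associative operators. Section 7 summarizes the results and states what remains open.

## 2. Formal preliminaries

Every *label* has one of the eight semantics, and there are infinitely many labels of each semantics. A *tree pattern* is a variable or an expression $A(t_1,\dots,t_k)$, where $A$ is a label, $k\ge0$, and the $t_i$ are tree patterns. An *instance* is a pattern without variables. A *forest* is a finite set of patterns. Size means number of nodes. A tree or forest is *over* $\mathcal S$ if all its labels have semantics in $\mathcal S$.

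A map $\mu:\{1,\dots,k\}\to\{1,\dots,l\}$ is *allowed* for a label if it has the properties that the semantics of the label requires. "Ordered" requires $\mu$ to be nondecreasing. "Unordered", "many-to-one" and "into" impose no requirement.

**Definition 1.** A tree $r$ *maps to* a tree $s$, written $r\to s$, in two cases. Either they are the same variable, or $r=A(r_1,\dots,r_k)$, $s=A(s_1,\dots,s_l)$, and some $\mu$ allowed for $A$ has $r_i\to s_{\mu(i)}$ for all $i$. A pattern $P$ *matches* $t$, written $P\succeq t$, if $P\sigma\to t$ for some substitution $\sigma$ of trees for variables. $L(P)$ is the set of instances that $P$ matches, and $L(F)=\bigcup_{P\in F}L(P)$.

When all labels have the same semantics, this is the definition of ACT. Allowed maps are closed under composition and $\to$ is preserved by substitution, so $\to$ and $\succeq$ are transitive. A leaf with an into label maps to every tree with that root label. The only tree that maps to a leaf is the leaf itself.

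**Definition 2.** The *core* of a variable is that variable. The core of a tree with an into label $A$ at its root is the leaf $A$. For an onto label, the core is the label together with the cores of the children. These are taken as a sequence for Id, a sequence with adjacent repetitions removed for Stut, a multiset for Bij, and a set for Sur.

A *match* from $P$ to $t$ is a map on nodes such that:

- the root goes to the root;
- each labeled node goes to a node with the same label, and its children go to children of that node by an allowed map;
- all occurrences of a variable go to subtrees with the same core.

All lemmas are proved in the appendix.

**Lemma 1.** *(a) If $r\to s$, then $r$ and $s$ have the same core. (b) Given finitely many trees with the same core, some tree maps to all of them. (c) $P\succeq t$ iff there is a match from $P$ to $t$.*

The *frozen* pattern $\hat P$ is obtained by replacing the variables of $P$ with distinct new labels.

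**Lemma 2.** *Suppose that the new labels occur in neither $P$ nor the forest $F$. Then $L(P)\subseteq L(F)$ iff $\hat P\in L(F)$ iff some tree of $F$ matches $P$.*

**Definition 3.** Forests over $\mathcal S$ are *learnable* from a set of queries if some algorithm identifies every target over $\mathcal S$ in time that is, at each moment, polynomial in $n$ and $f$. Here $n$ is the size of the target and $f$ is the size of the largest positive counterexample received so far. Counterexamples come marked as positive or negative.

By Lemma 2, whenever there is a negative counterexample, one of the learner's own trees, frozen, is one. Counting negative counterexamples in $f$ would therefore let a learner gain time by padding its hypotheses. ACT do count them. The nine positive results and 224 of the negative results hold under either convention, and these cover every mixture of the five semantics that ACT discuss (Id, Bij, Inj, Sur and Any). The remaining 22 negative results use Definition 3 as stated.

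## 3. Nonlearnability of 246 classes

We write $\langle t_1,\dots,t_r\rangle$ for the *tuple* $R(R_1(t_1),\dots,R_r(t_r))$, where $R,R_1,R_2,\dots$ are distinct labels.

### 3.1. Classes with locks are not EQ and SQ learnable

A lock is a pattern with a hidden random key. To a learner who does not know the key, it looks like the union of two patterns.

**Definition 4.** A *lock of order $k$* consists of a random pattern $T$, two fixed patterns $H^0,H^1$, and a fixed forest $G$ of *guards*, all over a fixed finite set of labels, such that:

- **(L1)** $T$ always matches both $H^0$ and $H^1$.
- **(L2)** Neither of $H^0,H^1$ matches the other, and no guard matches either.
- **(L3)** If an instance $e$ of size at most $2^{k/3}$ is matched by none of $H^0$, $H^1$ and the guards, then $\Pr[T\succeq e]\le2^{-2k/3}$.

Hidden keys, and known disjuncts that mask the answers to queries, both go back to Angluin (1988). The use of independent blocks against forest hypotheses comes from Theorem 10 of ACT.

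**Theorem 3.** *Given a lock of order $k$ over $\mathcal S$, there are a random forest $F$ over $\mathcal S$ and a teacher with the following property. The probability that a learner identifies $F$ from MQ, SQ and EQ, with queries and output of total size at most $2^{k/3}$, is at most $2^{-k/3}$. The learner may be randomized and computationally unbounded, and may use labels of all eight semantics. The sizes of $F$ and of the positive counterexamples are polynomial in $k$ and the size of the lock.*

**Proof:** Give the tuple labels any semantics in $\mathcal S$. In each tuple below, rename variables so that different components share none. For each guard and each $j\le k$, form the $k$-tuple with that guard in position $j$ and variables elsewhere. Let $G^*$ be the set of these tuples, and put
$$F=G^*\cup\{\langle T,\dots,T\rangle\},\qquad H_\alpha=\langle H^{\alpha_1},\dots,H^{\alpha_k}\rangle,\qquad K=G^*\cup\{H_\alpha:\alpha\in\{0,1\}^k\}.$$
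By (L1), $L(K)\subseteq L(F)$. By (L2), the only tree of $K$ that matches $H_\alpha$ is $H_\alpha$ itself.

The teacher follows the script below for as long as its answers are correct for $F$. The script does not depend on $T$. We treat the learner's output as a last EQ.

- On MQ$(e)$, say yes if $e\in L(K)$. Otherwise say no and *declare $e$ negative*.
- On SQ$(h)$, say yes if $L(h)\subseteq L(K)$. Otherwise say no, and declare negative some $\hat P\notin L(K)$ with $P\in h$.
- On EQ$(h)$, return $\hat H_\alpha$ as a positive counterexample if, for some $\alpha$, no tree of $h$ matches $H_\alpha$. Otherwise, since $h$ has fewer than $2^k$ trees, some $P\in h$ matches two different $H_\alpha$. By transitivity, no tree of $K$ matches $P$. Return $\hat P$ and declare it negative.

The script never accepts a hypothesis. All its answers are correct unless $L(F)$ contains an instance declared negative. These instances lie outside $L(K)$ and have total size at most $2^{k/3}$. If the teacher has to leave the script, it can use frozen trees of $F$ as positive counterexamples.

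Let $e\notin L(K)$, and suppose that $\langle T,\dots,T\rangle$ matches $e$, with the copies of $T$ going to subtrees $e_1,\dots,e_k$. No guard matches any $e_j$, since otherwise $e\in L(G^*)$. Some $e_j$ is matched by neither $H^0$ nor $H^1$, since otherwise some $H_\alpha$ matches $e$. So $T$ matches a subtree of $e$ to which (L3) applies.

The declared instances have at most $2^{k/3}$ subtrees in all. Hence the script is incorrect with probability at most $2^{k/3}\,2^{-2k/3}$. □

### 3.2. Forests under Bij, Inj or Sur are not learnable

Let all labels have the same semantics, one of Bij, Inj and Sur. Let $0,1,A$ be labels, and put $q=A(0,1)$ and $p=A(x,y)$. Choose the *key* $w_1,\dots,w_k$ uniformly from $\{p,q\}^k$, and define
$$T=\langle x,y,w_1,\dots,w_k\rangle,\qquad H^0=\langle0,1,q,\dots,q\rangle,\qquad H^1=\langle1,0,q,\dots,q\rangle.$$
Let $G_r$ consist of the following patterns, which detect surplus children in an $r$-tuple:
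$$R(y_1,\dots,y_{r+1}),\qquad R(R_i(y_1,y_2)),\qquad R(R_i(A(y_1,y_2,y_3)))\qquad(1\le i\le r).$$
Take $G=G_{k+2}$ for Inj, and no guards for Bij and Sur.

**Lemma 4.** *Each of these three constructions is a lock of order $k$.*

**Lemma 5.** *Let $t$ be over $\{\mathrm{Sur}\}$. If some match from $P$ to $t$ is not injective on nodes, then $P$ matches a tree obtained from $t$ by duplicating one proper subtree.*

**Theorem 6.** *If $\mathcal S$ contains Bij, Inj or Sur, then forests over $\mathcal S$ are not learnable from EQ, SQ and MQ. This holds even if $f$ counts all counterexamples.*

**Proof:** Apply Theorem 3 to Lemma 4, with all labels of one semantics. The target has size $O(k^3)$, and each $H_\alpha$ is an instance of size $O(k^2)$. It remains to bound the negative counterexamples $\hat P$ in the script, where $P\succeq H_\alpha$.

For Bij and Inj every match is injective, so $|P|\le|H_\alpha|$. For Sur, if $|P|>2|H_\alpha|$, the teacher instead returns the instance given by Lemma 5 and declares it negative. Its size lies strictly between $|H_\alpha|$ and $2|H_\alpha|$. An instance over $\{\mathrm{Sur}\}$ cannot map to a larger tree, so this instance is outside $L(K)$, as the proof of Theorem 3 requires. □

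The case of Inj shows where the forest algorithm of ACT fails. Its partition routine adds children to an example and then removes them under the control of subset queries. The analysis assumes that a positive answer is due to the target tree that matched the example. In a forest it may be due to another tree, such as a guard.

### 3.3. Any cannot be mixed with Sub or Stut

Let $M$ be an Any label. Let the other labels be all Sub or all Stut. Put $q=A(0,1)$. Put $p=A(x)$ for Sub and $p=A(0,x,1)$ for Stut. With a key chosen as before, define
$$T=\big\langle x,\;M(\langle q,\dots,q\rangle,\langle w_1,\dots,w_k\rangle)\big\rangle,\qquad H^b=\big\langle b,\;M(\langle q,\dots,q\rangle)\big\rangle,$$
where the inner tuples have length $k$. For Sub, the guards are $\langle z,M(\gamma)\rangle$ for $\gamma\in G_k$. For Stut there are none. When $x$ is $0$ or $1$, the tuple that carries the key maps to its sibling, and so leaves no trace.

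**Lemma 7.** *Both constructions are locks of order $k$.*

### 3.4. Forests under Mon are not learnable

Under Mon a guard cannot count children, so a query can offer both values of a key bit at once. However, it must offer them in some order. We arrange that one order makes the key irrelevant, while the other order sets off a guard if it is used too often.

All labels in this subsection are Mon. Let $c=(c_1,\dots,c_k)$ be a vector of distinct labels, and let $s^k$ denote $k$ copies of $s$. Square brackets enclose sequences listed by increasing index. Define
$$\ell_i=D_i\big([A(c_d)]_{d\ne i},\,B(c_i)\big),\qquad r_i=D_i\big([B(c_d)]_{d\ne i},\,A(c_i)\big).$$
For a vector $t$ of $k$ trees and a key $\kappa\in\{A,B\}^k$, let
$$\mathrm{row}(t,\kappa)=W\Big(\big[\;\ell_i,\ [D_i(A(t_d))]_{d\neq i},\ D_i(\kappa_i(t_i)),\ [D_i(B(t_d))]_{d\ne i},\ r_i\;\big]_{i\le k}\Big).$$
We also need three kinds of tree that do not involve a key:
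$$V=W([\ell_i,r_i]_{i\le k}),\qquad U(s)=W\big([\ell_i,D_i(A(s)),D_i(B(s)),r_i]_{i\le k}\big),$$
$$J_i(s)=W\big(D_i(B(s)),D_i(A(s))\big).$$

**Lemma 8.** *Let $z$ be a variable and $s$ any tree.*

*(a) For every $\kappa$ and $t$, we have $\mathrm{row}(z^k,\kappa)\to U(z)$, $\mathrm{row}(c,\kappa)\to V$, and $V\to\mathrm{row}(t,\kappa)$.*

*(b) $U(s)$ does not map to $V$. If $J_i(s)$ maps to $V$ or to $U(z)$, then $s=c_i$.*

*(c) If $\mathrm{row}(t,\kappa)\to w$ and $\mathrm{row}(t,\kappa')\to w$, where $\kappa_i\ne\kappa'_i$, then $U(t_i)\to w$ or $J_i(t_i)\to w$.*

The lock has two halves, with vectors of variables $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_k)$. A list of $2k$-tuples ties the halves together:
$$\Gamma=D\big([\langle c_d^k,c\rangle]_{d\le k},\,[\langle c,c_d^k\rangle]_{d\le k}\big),$$
$$\Sigma=Z\big(\Gamma,\ [D(\langle x_d^k,c\rangle)]_{d\le k},\ D(\langle x,y\rangle),\ [D(\langle c,y_d^k\rangle)]_{d\le k},\ \Gamma\big).$$
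Choose $4k$ keys $\kappa^1,\dots,\kappa^{2k},\lambda^1,\dots,\lambda^{2k}$ independently and uniformly. Define
$$T=E\big(\Sigma,\ X([\mathrm{row}(x,\kappa^m)]_{m\le2k}),\ Y([\mathrm{row}(y,\lambda^m)]_{m\le2k})\big),$$
$$H^0=E\big(Z(\Gamma,D(\langle z^k,c\rangle),\Gamma),\ X(U(z)),\ Y(V)\big),$$
$$H^1=E\big(Z(\Gamma,D(\langle c,z^k\rangle),\Gamma),\ X(V),\ Y(U(z))\big).$$
For all $i\ne i'$ and $j\ne j'$ there is a guard
$$E\big(Z(D(\langle x,y\rangle)),\ X(J_i(x_i),J_{i'}(x_{i'})),\ Y(J_j(y_j),J_{j'}(y_{j'}))\big).$$

**Lemma 9.** *For $k\ge6$ this is a lock of order $k$.*

**Theorem 10.** *Suppose that $\mathcal S$ is contained in neither $\{\mathrm{Id},\mathrm{Any}\}$ nor $\{\mathrm{Id},\mathrm{Sub},\mathrm{Stut}\}$. Then learning forests of size $n$ over $\mathcal S$ from EQ, SQ and MQ requires queries and output of total size $2^{\Omega(n^{1/6})}$, even when all positive counterexamples have size $O(n)$.*

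**Proof:** Such a set contains one of Bij, Inj, Sur and Mon, or contains Any together with Sub or Stut. Lemma 4, 7 or 9 supplies a lock. In each case $T$, $H^0$ and $H^1$ have size $O(k^3)$, and there are $O(k^4)$ guards of size $O(k)$. The target and the positive counterexamples of Theorem 3 therefore have size $O(k^6)$. □

## 4. Learning the remaining nine classes

### 4.1. Algorithm description

We first use subset queries and assume that a bound $N\ge n$ is known. A pattern is *accepted* if SQ answers yes for it. By Lemma 2, this means that some target tree matches it.

The main loop (figure 1) is the familiar one based on least general generalization (Plotkin, 1970; Arimura, Ishizaka, & Shinohara, 1995; Reddy & Tadepalli, 1999). Under Sub and Stut, two examples need not have a least general generalization. The routine **tighten** removes this obstacle.

```
h := the empty list
while EQ(h) returns a counterexample e
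    t := prune(e)      % over {Id, Any}
    t := tighten(e)    % over {Id, Sub, Stut}, instead
    if h_j ⊗ t is accepted for some j
        then h_j := prune(h_j ⊗ t) for one such j
        else append t to h
return h
```
*Figure 1.* The learning algorithm.

**Product.** For trees over $\{\mathrm{Id},\mathrm{Any}\}$, define $s\otimes t$ as follows.

- If both roots have the same Any label $A$, it is $A$ with children $s_i\otimes t_j$ for all $i,j$.
- If both roots have the same Id label $A$ and equally many children, it is $A$ with children $s_i\otimes t_i$.
- Otherwise it is a variable named by the pair $(\mathrm{core}(s),\mathrm{core}(t))$.

Over $\{\mathrm{Id},\mathrm{Sub},\mathrm{Stut}\}$ we compute $\otimes$ as if all labels were Id. It is then Plotkin's least general generalization of terms.

**Pruning.** The routine **prune** deletes subtrees whose parent is an Any node, one at a time, for as long as the result is accepted.

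**Tightening.** A *move* at a Sub node deletes one child subtree. A move at a Stut node replaces one child subtree with two adjacent copies. In both cases the new tree maps to the old one. A Stut node with more than $N$ children is *wide*. The routine is shown in figure 2.

```
tighten(e):
    visit(root of e)
    replace the subtree s at each visited wide node
        with a variable named by core(s)

visit(v):
    while v is not wide and some move at v gives an accepted tree
        make that move
    if v is not wide then visit each child of v
```
*Figure 2.* Tightening a positive example.

A pattern is *tight* if it equals $T\sigma$, for some $\sigma$, for every target tree $T$ that matches it.

### 4.2. Proof of algorithm

**Lemma 11.** *Over $\{\mathrm{Id},\mathrm{Any}\}$, the product $s\otimes t$ matches $s$ and $t$, and every pattern that matches both $s$ and $t$ matches $s\otimes t$. The core of $s\otimes t$ is no larger than the core of $t$.*

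**Lemma 12.** *Let $P$ be a pruned, accepted pattern over $\{\mathrm{Id},\mathrm{Any}\}$ whose subtrees all have cores of size at most $f$. Then $|P|\le nf$.*

**Lemma 13.** *Given a positive example $e$ of size at most $f$ over $\{\mathrm{Id},\mathrm{Sub},\mathrm{Stut}\}$, **tighten** runs in time polynomial in $N$ and $f$. It returns a tight, accepted pattern of size at most $nf$ that matches $e$.*

Let $a(P)$ be the number of children of Any nodes in $P$. The *rank* of $P$ is
$$\big(a(P),\ -|P|,\ -(\text{number of labeled nodes}),\ \text{number of distinct variables}\big).$$

**Lemma 14.** *Let $P$ and $P'$ be accepted patterns over $\{\mathrm{Id},\mathrm{Any}\}$, with $P$ pruned. If $P'\succeq P$ and $P\not\succeq P'$, then $P'$ has lexicographically greater rank than $P$. If there are no Any nodes, the assumption of acceptance is not needed.*

**Theorem 15.** *Forests over any subset of $\{\mathrm{Id},\mathrm{Any}\}$ or of $\{\mathrm{Id},\mathrm{Sub},\mathrm{Stut}\}$ are identified from EQ and SQ in time polynomial in $N$ and $f$.*

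**Proof:** Every $h_j$ is accepted, so every counterexample is positive.

We claim that a target tree that matches both $h_j$ and $t$ also matches $h_j\otimes t$. For the first family this is Lemma 11. For the second, assume inductively that $h_j$ is tight. A target tree $T$ that matches $h_j$ and $t$ has both as substitution instances. By Lemma 11 with all labels read as Id, it also has $h_j\otimes t$ as a substitution instance. Any target tree that matches the product matches both factors, so the product is again tight.

Next, no target tree matches two members of $h$. Appending $t$ preserves this by the claim. Replacing $h_j$ preserves it because a tree that matches the new $h_j$ also matches the old one. So $h$ has at most $n$ members.

Each member has size at most $nf$. For the first family this follows from Lemmas 11 and 12. For the second it follows from Lemma 13, since a product without Any nodes is no larger than its factors.

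When $h_j$ is replaced, the new pattern matches $e$ and the old one does not. Its rank therefore increases by Lemma 14, where for the second family we read all labels as Id. There are only polynomially many ranks. Hence the loop ends after polynomially many iterations, each of which takes polynomial time. □

### 4.3. Learning with membership queries

**Corollary 16.** *Forests over a nonempty set $\mathcal S$ are learnable from EQ and MQ iff $\mathcal S\subseteq\{\mathrm{Id},\mathrm{Any}\}$ or $\mathcal S\subseteq\{\mathrm{Id},\mathrm{Sub},\mathrm{Stut}\}$.*

**Proof:** Necessity is Theorem 10. For sufficiency, run the algorithm in rounds $N=1,2,\dots$, replacing SQ$(P)$ with MQ$(\hat P)$ as ACT do. Use disjoint sets of freezing labels in different rounds. Abandon a round if it receives a negative counterexample or exceeds the time bound of Theorem 15.

At most $n$ rounds use a freezing label that occurs in the target. In all other rounds the simulation is exact, by Lemma 2. So some round with $N\le2n$ succeeds. □

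## 5. PAC learning with membership queries

In this section the learner is given $n$, a bound $f$ on the size of examples, and parameters $\varepsilon,\delta$. It has random examples and membership queries. In polynomial time it must output a forest whose error is at most $\varepsilon$ with probability at least $1-\delta$. We use the following theorem of Feldman (2009): unless NP = RP, DNF formulas are not PAC learnable in polynomial time with DNF hypotheses, even with membership queries.

**Theorem 17.** *The nine classes of Corollary 16 are PAC learnable with MQ. If $\mathcal S$ contains Bij, Inj or Sur, then forests over $\mathcal S$ are not PAC learnable with MQ unless NP = RP.*

**Proof:** For the first statement we avoid evaluating hypotheses, as ten Cate et al. (2024) do for conjunctive queries. Run the body of the loop in figure 1 on every positive example of a sample. Draw the freezing labels at random from a large set, so that with high probability none occurs in the target.

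By the proof of Theorem 15, the result has at most $n$ trees of size at most $nf$. It is contained in the target and covers every positive example. On $m$ instances, forests of this size realize at most $(2mnf)^{O(n^2f)}$ subsets. A polynomial sample therefore suffices (Blumer et al., 1989).

For the second statement we turn a learner for forests into a learner for DNF.

*The target.* Let $\varphi$ be a DNF formula in $m$ variables. Take $m$ copies $(T_j,H^0_j,H^1_j)$ of the lock of Lemma 4, with disjoint labels and variables. Use further new labels of the same semantics for an outer tuple. Encode $\alpha\in\{0,1\}^m$ as $e_\alpha=\langle H_1^{\alpha_1},\dots,H_m^{\alpha_m}\rangle$.

For each satisfiable term of $\varphi$, form a tuple whose $j$th component is $H_j^b$ if the term requires $\alpha_j=b$, and is $T_j$ if it does not mention $\alpha_j$. For Inj, add the guards of each copy, placed in position $j$ as in Theorem 3, and add $G_m$ for the outer tuple. The resulting forest contains $e_\alpha$ iff $\varphi(\alpha)=1$.

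*Membership queries.* Answer yes to MQ$(e)$ if a guard matches $e$. Otherwise $e_\alpha\to e$ for at most one $\alpha$, which can be read off from $e$. Answer $\varphi(\alpha)$ if there is such an $\alpha$, and no if there is none. All these tests take polynomial time.

Only the last answer can be wrong. As in Theorem 3, this requires some $T_j$ to match a subtree that is matched by none of $H_j^0$, $H_j^1$ and the guards. By the proof of Lemma 4, that has probability at most $|e|\,2^{-k}$. The simulation does not depend on the keys. So for some $k=O(\log(m|\varphi|/\varepsilon\delta))$, it is correct throughout with probability at least $1-\delta$.

*The hypothesis.* For a tree $P$ of the output, consider the set of $\alpha$ such that $P$ has an injective match to $e_\alpha$. Siblings in $e_\alpha$ have distinct labels, so the images of the labeled nodes of $P$ are forced. A variable child of a tuple root goes to a label that occurs only once. It therefore cannot be repeated, and only the number of such children matters. Any repeated variable must stay within one copy of the lock, since the copies share no labels.

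The condition thus splits into a test independent of $\alpha$ and a separate test for each $\alpha_j$. Each of these is decided by trying both orders of the children at the $k$ nodes labeled $A$. So the set is empty or a subcube, and we can compute it in time $2^k$ times a polynomial. Let $\psi$ be the DNF formed from these subcubes.

For Bij and Inj all matches are injective, so $\psi$ has the same error as the forest. For Sur, alter the distribution. With probability $1/2$, duplicate a uniformly chosen proper subtree of $e_\alpha$. The result is a negative example, since the corresponding node of each target tree has too few children. By Lemma 5, $\psi$ errs on $\alpha$ only if the forest errs on $e_\alpha$ or on one of these variants. The error of $\psi$ is thus at most $2|e_\alpha|$ times that of the forest.

In each case we have learned DNF by DNF in polynomial time. □

## 6. Relationship to commutative and associative operators

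ACT's interest in mixed semantics came from symbolic mathematics. Consider terms built from infinitely many constants, a binary symbol that obeys no laws, and a binary operator $\circ$ that is commutative, associative, or both. A term $P$ matches $t$ if some $P\sigma$ equals $t$ modulo these laws.

**Theorem 18.** *Forests of such terms are not learnable from EQ, SQ and MQ, even if the target is a single term and $f$ counts all counterexamples.*

**Proof:** Form tuples by nesting the free symbol. The proof of Theorem 3 uses only transitivity, Lemma 2, and the fact that tuples match componentwise. All three hold here.

Let $p=x\circ y$. Let $q=0\circ1$ if $\circ$ is commutative, and $q=0\circ1\circ2$ otherwise. The equation $p\sigma=q$ has exactly two solutions $\sigma_0,\sigma_1$. Let $T=\langle x,y,w_1,\dots,w_k\rangle$ with a random key in $\{p,q\}^k$. Let $H^b=T\sigma_b$, which does not depend on the key.

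If $T$ matches an instance other than $H^0$ and $H^1$, then $w_i=q$ exactly when the corresponding component of the instance equals $q$. Such an instance determines the key, so we have a lock without guards. A term is no larger than its instances, so all counterexamples in the script have size $O(k^2)$. □

## 7. Discussion and future work

Table 1 lists the two maximal learnable sets of semantics and the six minimal unlearnable ones. Together they decide all 255 cases.

*Table 1.* Learnability of forests from EQ and MQ.

| Semantics | Learnable? | Justification |
|---|---|---|
| Id, Any | Yes | Theorem 15, Corollary 16 |
| Id, Sub, Stut | Yes | Theorem 15, Corollary 16 |
| Bij | No | ACT; also Theorem 6 |
| Inj | No | Theorem 6 |
| Sur | No | Theorem 6 |
| Sub, Any | No | Lemma 7, Theorem 10 |
| Stut, Any | No | Lemma 7, Theorem 10 |
| Mon | No | Lemma 9, Theorem 10 |

ACT attributed hardness to the combination of onto matching and repeated variables. Three of the six minimal hard sets use only into matching, while the onto semantics Stut is learnable. What the hard classes share is that one pattern can pass for a union of two. A tuple of $k$ such patterns then passes for a union of $2^k$, and a short description of that union requires the key.

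Several questions remain. We have classified forests and not single trees. The locks without guards give single-tree lower bounds for Bij, for Sur, and for Stut with Any, but single trees over $\{\mathrm{Id},\mathrm{Inj}\}$ are open. For the 22 hard classes that avoid Bij, Inj and Sur, we have not settled PAC learning, or exact learning when negative counterexamples count toward $f$. Finally, we have not tried to optimize the exponent in Theorem 10.

## Appendix

**Proof of Lemma 1:** Part (a) follows by induction on $r$.

For (b), use induction on the core. If the core is a leaf, take that leaf. For Id and Bij, divide the children into groups with equal cores, each containing one child from each tree. For Id the groups are given by position. Apply induction to each group.

For Stut and Sur, group together the children, in all the trees, that give rise to the same entry of the core. By induction some tree maps to all members of a group. Repeat it as many times as the group has members, so that the required onto maps exist.

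For (c), if $P\sigma\to t$, restrict the witnessing maps to the nodes of $P$. By (a), every occurrence of $x$ goes to a subtree with the core of $x\sigma$. Conversely, given a match, use (b) to choose $x\sigma$ so that it maps to all the images of $x$. □

**Proof of Lemma 2:** If $L(P)\subseteq L(F)$, then $\hat P\in L(F)$. Suppose that $Q\in F$ has a match to $\hat P$. No labeled node of $Q$ goes to a frozen leaf, and freezing preserves both equality and inequality of cores. So the same map is a match from $Q$ to $P$. Finally, $Q\succeq P$ gives $L(P)\subseteq L(Q)$ by transitivity. □

**Proof of Lemma 4:** Conditions (L1) and (L2) are immediate. For (L3) we use two observations, which also hold for Sub and Stut.

1. Suppose that $\langle t_1,\dots,t_r\rangle\to s$, and that either the labels are onto or no tree of $G_r$ matches $s$. Then $s$ has exactly one child labeled $R_i$, that child has exactly one child $s_i$, and $t_i\to s_i$. If also $q\to s_i$, then $s_i$ has exactly two children, and $0$ maps to one and $1$ to the other.
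2. If a leaf $b\in\{0,1\}$ and a tree $u$ map to the same tree, then $b\to u$. For an into label, this is because $u$ has root $b$. For an onto label, both trees must be the leaf $b$.

Let $e$ be matched by none of $H^0$, $H^1$ and the guards. Suppose that $T\sigma\to e$, and let $e_i$ be the component of $e$ in the position of $w_i$. If $w_i=q$, then $q\to e_i$.

Suppose that $w_i=p$ and $q\to e_i$. Then $x\sigma$ and $y\sigma$ map to the two different children of $e_i$. By the second observation, $0$ maps to one of $x\sigma,y\sigma$ and $1$ maps to the other. Hence $H^b\to T\sigma\to e$ for some $b$, a contradiction.

So $w_i=q$ iff $q\to e_i$. The instance $e$ thus determines the key, and $\Pr[T\succeq e]\le2^{-k}$. □

**Proof of Lemma 5:** Take a node $v$ of least depth that has two preimages. Its parent has exactly one preimage, so the preimages of $v$ are siblings. Duplicate the subtree at $v$. Send one preimage, with its descendants, to the new copy. The map on the children of the parent is still onto, and no core has changed. □

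**Proof of Lemma 7:** Substituting $0$ or $1$ for $x$ makes $p$ map to $q$. Both children of $M$ then map to $\langle q,\dots,q\rangle$, which gives (L1). Condition (L2) is immediate.

Let $e$ satisfy the hypothesis of (L3), and suppose that $T\sigma\to e$. Neither $0$ nor $1$ maps to $x\sigma$, since otherwise $H^b\to T\sigma\to e$ for some $b$.

Let $s$ be the subtree to which $\langle w_1,\dots,w_k\rangle\sigma$ maps. In the case of Sub, no $\gamma\in G_k$ matches $s$, since otherwise a guard would match $e$. So the first observation above gives components $s_1,\dots,s_k$.

If $w_i=p$ and $q\to s_i$, then $x\sigma$ maps to one of the two children of $s_i$. The second observation then gives $0\to x\sigma$ or $1\to x\sigma$, a contradiction. Thus $w_i=q$ iff $q\to s_i$. Each subtree of $e$ accounts for at most one key, and so $\Pr[T\succeq e]\le|e|\,2^{-k}\le2^{-2k/3}$. □

**Proof of Lemma 8:** Call the children labeled $D_i$ the $i$th segment, and call $D_i(\kappa_i(t_i))$ its key entry.

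(a) In $\mathrm{row}(z^k,\kappa)$, the entries between $\ell_i$ and $r_i$ are copies of $D_i(A(z))$ followed by copies of $D_i(B(z))$. This gives the first map.

In $\mathrm{row}(c,\kappa)$, the entries of segment $i$ before the key entry map to $\ell_i$, and those after it map to $r_i$. The key entry maps to $\ell_i$ if $\kappa_i=B$ and to $r_i$ if $\kappa_i=A$. This gives the second map. For the third, the children of $V$ form a subsequence of the children of every row.

(b) If $U(s)\to V$, then $s$ maps to a leaf $c_i$, so $s=c_i$. But $D_i(A(c_i))$ can map only to $r_i$, and $D_i(B(c_i))$ only to $\ell_i$. This violates the order.

In segment $i$ of $V$ or $U(z)$, every leaf other than $c_i$ occurs under $A$ in a strictly earlier entry than it occurs under $B$. So $J_i(s)$ can map there only if $s=c_i$.

(c) Say $\kappa_i=A$ and $\kappa_i'=B$. Let the two key entries go to positions $a$ and $b$, respectively, among the children of $w$. If $b\le a$, then $J_i(t_i)\to w$.

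Otherwise, follow the first row and its map up to and including its key entry. Then follow the second row and its map from its key entry onward. This spliced row maps to $w$. In segment $i$ it contains both key entries. In every other segment $d$ it contains $D_d(A(t_i))$ and later $D_d(B(t_i))$, whatever the key. So the children of $U(t_i)$ form a subsequence of its children. □

**Proof of Lemma 9:** (L1) Substitute $z^k$ for $x$ and $c$ for $y$. Lemma 8(a) maps the rows to those of $H^0$. In $\Sigma$, the $k+1$ entries after the first $\Gamma$ all become $D(\langle z^k,c\rangle)$. The next $k$ become $D(\langle c,c_d^k\rangle)$ and map to the last $\Gamma$. So $T\succeq H^0$. Symmetrically, substituting $c$ for $x$ and $z^k$ for $y$ gives $T\succeq H^1$, using the first $\Gamma$.

(L2) By Lemma 8(b), neither of $H^0,H^1$ matches the other. If a guard matched either of them, the same lemma would force $x_i=c_i$, $x_{i'}=c_{i'}$, $y_j=c_j$ and $y_{j'}=c_{j'}$. But in every tuple of $H^0$ and $H^1$, either the first $k$ components are all equal or the last $k$ are. So $\langle x,y\rangle$ would have no image.

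(L3) Let $e$ have size $s\le2^{k/3}$ and be matched by none of $H^0$, $H^1$ and the guards. We may assume that its root is labeled $E$. For each core of a subtree of $e$, fix a tree that maps to all subtrees with that core. By Lemma 1, if $T\succeq e$, then $T\theta\to e$ for a substitution $\theta$ whose values are among these at most $s$ trees.

A *placement* consists of such a $\theta$ and three children $e_0,e_1,e_2$ of the root, in this order, such that for some choice of keys the three children of $T\theta$ map to $e_0,e_1,e_2$. There are at most $s^{2k+3}$ placements. Fix one. Say that a child $w$ of $e_1$ *admits* $\kappa$ if $\mathrm{row}(x\theta,\kappa)\to w$. Define this for children of $e_2$ in the same way, with $y\theta$.

No $U(x_i\theta)$ maps to a child of $e_1$. Indeed, $Z(\Gamma,D(\langle(x_i\theta)^k,c\rangle),\Gamma)\to\Sigma\theta\to e_0$, and $Y(V)\to e_2$ by Lemma 8(a). So such a child would make $H^0$ match $e$. Likewise no $U(y_j\theta)$ maps to a child of $e_2$, because $H^1$ does not match $e$.

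Among three distinct keys there are at least two positions at which they do not all agree. By Lemma 8(c), a child $w$ of $e_1$ that admits three keys therefore has $J_i(x_i\theta)\to w$ and $J_{i'}(x_{i'}\theta)\to w$ for some $i\ne i'$. The same holds for $e_2$, with $y\theta$. If both $e_1$ and $e_2$ had such a child, a guard would match $e$.

Hence the children of one of $e_1,e_2$ admit at most $2s$ keys in all. For the random $T$ to match through this placement, all $2k$ independent keys of that half must be among them. Summing over placements,
$$\Pr[T\succeq e]\le s^{2k+3}\,(2s/2^k)^{2k}\le2^{3k-2k^2/3}\le2^{-k}\qquad(k\ge6).\qquad\square$$

**Proof of Lemma 11:** Each node of $s\otimes t$ arises from a pair of nodes of $s$ and $t$. The two projections are matches, because variables are named by pairs of cores.

The cores of $s$ and $t$ determine which case of the definition applies. By induction, they determine the core of $s\otimes t$, and it is no larger than the core of $t$.

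Given matches $\eta,\eta'$ from $T$ to $s$ and $t$, send each node $u$ to the node that arises from $(\eta(u),\eta'(u))$. By induction on depth this node exists. If $u$ is labeled, the node has the same label and the map on children is allowed. Occurrences of one variable go to subtrees with equal cores, by the previous paragraph. So this map is a match. □

**Proof of Lemma 12:** Fix a match from a target tree to $P$. Every child of an Any node lies in its image. Otherwise we could delete that child without changing any core, and the match would survive.

Let $v$ be a node outside the image, and let $w$ be its lowest ancestor in the image. All nodes from $w$ down to the parent of $v$ are Id nodes, so $v$ belongs to the core of the subtree at $w$. The image has at most $n$ nodes, and each core has at most $f$. □

**Proof of Lemma 13:** Call a node *settled* if its while loop has ended and it is not wide.

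*No move at a settled node $v$ is accepted later.* Later changes are never made at $v$ or its ancestors. So the later tree with the move applied maps to the earlier tree with the same move applied. If the former were accepted, the latter would have been accepted too.

*Matches are rigid at settled nodes.* At any time, take any match from a target tree $T$ to the current tree. We claim that every settled node $v$ satisf) one of the following.

1. It is the image of exactly one node of $T$, that node is labeled, and the map on its children is the identity.
2. It lies at or below the image of a variable leaf, which is the only node of $T$ sent into the subtree at that image. Moreover, $v$ is an Id node or a leaf.

Use induction on depth, noting that the ancestors of $v$ are settled. By the claim for its parent, either $v$ has a unique preimage and that preimage is labeled, or $v$ is placed as in case 2.

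In the first situation, suppose that the map on children is not the identity. For Sub, some child is missed, and we can delete it. For Stut, some child has several preimages, and we can duplicate it and send the first preimage to the first copy. In either case $T$ still matches, so a move is accepted, a contradiction.

In the second situation, a move at $v$ would change no core and so would be accepted. Hence no move exists, and $v$ is an Id node or a leaf. This proves the claim. A visited wide node is also at or below the image of a variable, because no node of $T$ has more than $N$ children.

*Running time.* A visited node is either the image of a node of $T$, or is joined to the image of a variable by a path of Id nodes. No moves are made along such paths, so each variable leaf accounts for at most $f$ visited nodes. Visited nodes are never deleted, so there are at most $nf$ of them. At each one, at most $N+f$ moves are made, and each move adds at most one copy of a subtree of $e$. The time is therefore polynomial. The output $P$ has one node for each visited node.

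*Tightness.* Let $t$ be the tree before the final replacement. Then $P\succeq t\to e$, by Lemma 1(c). Let $T$ be any target tree that matches $t$. There is at least one, and every target tree that matches $P$ is one.

By the claim, $T$ coincides with $t$ above its variables. The subtree of $t$ at a variable consists of Id nodes, leaves, and subtrees with wide roots. Its replacement in $P$ is a function of its core: replace each maximal nonleaf Stut subtree of the core with the variable that it names. All occurrences of a variable of $T$ therefore face identical subtrees of $P$, and $P=T\sigma$ for some $\sigma$. □

**Proof of Lemma 14:** Let $\eta$ be a match from $P'$ to $P$. If $\eta$ missed a child of an Any node, then $P'$ would match $P$ with that child deleted. That tree would be accepted, contradicting the fact that $P$ is pruned. Every preimage of a child of an Any node is itself such a child, so $a(P')\ge a(P)$.

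If equality holds, then $\eta$ is injective on the children of Any nodes. By induction on depth it is injective on all nodes, so $|P'|\le|P|$.

If the sizes are also equal, then $\eta$ is a bijection, and $P'$ has no more labeled nodes than $P$.

If those numbers are equal too, then $\eta$ induces a map from the variables of $P'$ onto those of $P$. This map is not injective, since otherwise $\eta^{-1}$ would be a match from $P$ to $P'$. So $P'$ has more distinct variables. □
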